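# Two maxima suffice: a short proof that deep networks adapt to intrinsic dimensionality beyond the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi_{\mathcal M}$ be the projection onto a $d$-dimensional submanifold of $\mathbb R^D$. Cloninger and Klock proved that deep ReLU networks approximate $f=g\circ\pi_{\mathcal M}$, for Hölder continuous $g$, on a full-dimensional tube at a rate governed by $d$. We give a short proof of their theorem. The approximant is a difference of two maxima of affine functions, which a ReLU network computes exactly, and its error is controlled by one inequality for squared distances. We need no partition of unity, no comparison of tangent spaces, and no approximate multiplication or division. The argument also removes the logarithmic factors from the number of parameters and improves the dependence on the tube radius.

## 1 Introduction

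A basic task of neural network theory is to explain which functions of many variables can be approximated by small networks. Smoothness alone does not give a satisfactory answer. The standard constructions spend about $\varepsilon^{-D/\alpha}$ parameters to approximate an $\alpha$-Hölder function on $[0,1]^D$ to accuracy $\varepsilon$ [2]. If the inputs lie on a $d$-dimensional manifold $\mathcal M$, the exponent drops to $d/\alpha$ [3, 4], but this assumption is destroyed by generic noise.

Cloninger and Klock [1] showed that the inputs need not lie on $\mathcal M$. The exponent $d/\alpha$ persists on a tube reaching almost to the medial axis, provided the target depends on $x$ only through the nearest point $\pi_{\mathcal M}(x)$. This is their main theorem and the subject of the present paper. Their companion result on distance-based targets is independent of it and is not discussed here.

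### 1.1 Earlier constructions

**Partitions of unity on the tube.** The proof in [1] compares geodesic distances with tangential coordinates, builds anisotropic bump functions, and bounds their sum from above and below. It then approximates the normalized bumps by networks for squaring, multiplication and division. Shen, Havrilla, Lai, Cloninger and Liao [5] implement the same approximant with transformers. We know of no other proof of the theorem.

**Affine scores.** Differences of squared distances to fixed points are affine functions, a fact that underlies the theory of Voronoi and power diagrams [7]. Shi and Liao [6] use it to realize a softmax partition of unity by attention, for inputs in a cube or exactly on a manifold.

**Differences of maxima.** Siahkamari et al. [8] use differences of max-affine functions for regression, and Balázs [9] proves approximation bounds for this class with Lipschitz targets. Such approximants are discrete relatives of the quadratic sup-convolution [10]. Together with [6], these are the constructions closest to ours.

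### 1.2 Contribution

Given points $z_i$ of a net on $\mathcal M$ and sampled values $y_i\approx g(z_i)$, we approximate $f$ by

$$
\Phi(x)=\max_i\big(y_i-\lambda\|x-z_i\|^2\big)-\max_i\big(-\lambda\|x-z_i\|^2\big). \tag{1}
$$

The term $\lambda\|x\|^2$ cancels, so $\Phi$ is piecewise affine. We claim no novelty for formulas of this type. Our observation is that (1), with centers on $\mathcal M$ only, retains its order of accuracy throughout the tube. This follows in a few lines from a classical inequality of Federer [11], for which we include a proof.

No result of [1] is used. We quote invariance of domain and two standard estimates that concern $\mathcal M$ alone: a volume bound for small balls and a comparison of arcs with chords.

### 1.3 Organization of the paper

Section 2 states the theorem and the sharper form that we prove. Section 3 provides two routine lemmas, Section 4 contains the proof, and Section 5 concludes. Federer's inequality is proved in the Appendix.

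### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\vee$ and $\wedge$ for maximum and minimum, and $(t)_+=t\vee0$. The unit ball of $\mathbb R^d$ has volume $C_d$. The symbol $\lesssim$ hides an absolute constant. The symbol $\lesssim_{\mathcal M}$ hides a constant that depends only on the dimension, volume and reach of $\mathcal M$.

**Definition 1.** A ReLU network $\Phi$ is a composition of $L(\Phi)\ge2$ affine maps, with $(\cdot)_+$ applied coordinatewise between consecutive maps. Its width $W(\Phi)$ is the largest dimension of a layer, including the input. We denote by $P(\Phi)$ the number of nonzero weights and biases, and by $B(\Phi)$ their largest absolute value.

## 2 Main result: functions of a projection

**Background from differential geometry.** Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\geq1$ and with geodesic metric $d_{\mathcal M}$. Its medial axis consists of the points with more than one nearest point in $\mathcal M$. Any other point $x$ has a unique nearest point $\pi_{\mathcal M}(x)$.

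The local reach $\tau(v)$ is the distance from $v\in\mathcal M$ to the medial axis, and the reach is $\tau=\inf_v\tau(v)>0$. With $N_v\mathcal M$ denoting the normal space at $v$, we set $\mathcal M(0)=\mathcal M$ and

$$
\mathcal M(q)=\{v+u:\ v\in\mathcal M,\ u\in N_v\mathcal M,\ \|u\|<q\,\tau(v)\},\qquad 0<q<1.
$$

**Main result.** We consider the function class introduced in [1].

**Class 1.** The target is $f=g\circ\pi_{\mathcal M}$ on a nonempty set $\mathcal A\subseteq\mathcal M(q)\subseteq[0,1]^D$, where $q\in[0,1)$. For some $\alpha\in(0,1]$ and $L\ge0$, the function $g:\mathcal M\to[0,1]$ satisfies $|g(v)-g(v')|\le L\,d_{\mathcal M}(v,v')^\alpha$ for all $v,v'\in\mathcal M$.

The next lemma, which goes back to [11, Theorem 4.8], is all that we need to know about the tube.

**Lemma 2.**

1) If $v\in\mathcal M$, $u\in N_v\mathcal M$ and $\|u\|<\tau(v)$, then $\pi_{\mathcal M}(v+u)=v$.

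2) If $x\in\mathcal M(q)$, $v=\pi_{\mathcal M}(x)$ and $z\in\mathcal M$, then

$$
(1-q)\|z-v\|^2\ \le\ \|x-z\|^2-\|x-v\|^2\ \le\ (1+q)\|z-v\|^2. \tag{2}
$$

*Proof.* See the Appendix. ∎

For $\varepsilon\ge1$ the zero network already has error at most $\varepsilon^\alpha$, so we assume $\varepsilon<1$ from now on.

**Theorem 3** ([1, Theorem 3])**.** *Let $f$ be of Class 1 and let $\varepsilon\in(0,\tau/2)$. Put*

$$
C_{\mathcal M}=\operatorname{Vol}(\mathcal M)\,d^{d/2},\qquad C_q=C_d\,d^{d/2}(1-q)^{-2d},\qquad \ell=\log\frac{DC_qC_{\mathcal M}}{\tau^2\varepsilon^{3+d}}.
$$

*There is a ReLU network $\Phi$, built from $n\lesssim C_{\mathcal M}\varepsilon^{-d}$ point queries of $f$, with*

$$
\begin{aligned}
B(\Phi)&\lesssim\varepsilon^{-2},& L(\Phi)&\lesssim C_q^4\log^2(C_q/\varepsilon^\alpha)+\ell,\\
W(\Phi)&\lesssim DC_{\mathcal M}\varepsilon^{-d},\qquad& P(\Phi)&\lesssim_{\mathcal M} C_q^4C_{\mathcal M}\varepsilon^{-d}\log^2(C_q/\varepsilon^\alpha)+D\varepsilon^{-d}\ell,
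\end{aligned}
$$

*and*

$$
\sup_{x\in\mathcal A}|f(x)-\Phi(x)|\lesssim\Big(1+\frac{L}{(1-q)^{2\alpha}}\Big)\varepsilon^\alpha .
$$

*A prescribed budget of $n>2C_{\mathcal M}(\tau/2)^{-d}$ queries yields these bounds with $\varepsilon\asymp(C_{\mathcal M}/n)^{1/d}$. The same function is realized by a network $\tilde\Phi$ with $B(\tilde\Phi)\le2$, $L(\tilde\Phi)\lesssim\log(B(\Phi))L(\Phi)$, $W(\tilde\Phi)\lesssim W(\Phi)^2$ and $P(\tilde\Phi)\lesssim\log(B(\Phi))P(\Phi)$.*

We derive Theorem 3 from the following more explicit statement.

**Theorem 4.** *Let $f$ be of Class 1 and let $\varepsilon\in(0,\tau/2)$. Put*

$$
K=2C_{\mathcal M}\varepsilon^{-d},\qquad \delta=\varepsilon\wedge\tau\sqrt{1-q},\qquad \kappa=(\varepsilon/\delta)^d .
$$

*There is a ReLU network $\Phi$, built from the values of $f$ at no more than $K$ points of $\mathcal A$, with*

$$
B(\Phi)=2,\quad W(\Phi)\lesssim D+K,\quad L(\Phi)\lesssim\kappa+\log(K/\varepsilon),\quad P(\Phi)\lesssim\kappa DK+\log(1/\varepsilon), \tag{3}
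$$

*and*

$$
\sup_{x\in\mathcal A}|f(x)-\Phi(x)|\le L\Big(\frac{6\,\varepsilon}{\sqrt{1-q}}\Big)^{\alpha}. \tag{4}
$$

*Proof.* Both theorems are proved in Section 4. ∎

We have $\kappa=1$ as soon as $\varepsilon\le\tau\sqrt{1-q}$, which is automatic for $q\le3/4$. The bounds (3) then do not involve $q$. As $\varepsilon\to0$, the depth is of order $\log(1/\varepsilon)$ instead of $\log^2(1/\varepsilon)$, and the number of parameters is of order $D\varepsilon^{-d}$. In the error, $(1-q)^{-2\alpha}$ improves to $(1-q)^{-\alpha/2}$.

**Remark 5.**

1. All constants in Theorem 3 are absolute except the one for $P(\Phi)$. Although [1] writes $\lesssim$ there, its constant also depends on $\mathcal M$: the last display in the proof of [1, Lemma 15] absorbs a factor $C_{\mathcal M}$. Our constant is a multiple of $1+C_{\mathcal M}$ whenever $\kappa=1$.
2. The partition of unity in [1, Proposition 14] requires $\varepsilon$ to be below a small multiple of $(1-q)^2\tau$, a range in which $\kappa=1$. We introduce the second scale $\delta$ only to cover the whole stated range $\varepsilon<\tau/2$.
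3. The threshold for the query budget is printed with $(\tau/2)^d$ in [1]. It expresses the condition $\varepsilon<\tau/2$, so we have corrected the sign of the exponent.

## 3 Preparatory material: nets and maxima

We use two published facts about $\mathcal M$. By [14, Theorem 1], any $v,z\in\mathcal M$ with $\|v-z\|<2\tau$ satisfy

$$
d_{\mathcal M}(v,z)\le2\tau\arcsin\frac{\|v-z\|}{2\tau}\le2\|v-z\|. \tag{5}
$$

By [15, Lemma 5.3], the Euclidean ball $B_\rho(v)$ with center $v\in\mathcal M$ and radius $\rho<\tau/2$ satisfies

$$
\operatorname{Vol}(\mathcal M\cap B_\rho(v))\ge\Big(1-\frac{\rho^2}{4\tau^2}\Big)^{d/2}C_d\,\rho^d. \tag{6}
$$

An *$r$-net* of a set $S$ is a subset of $S$ that comes within Euclidean distance $r$ of every point of $S$. The usual packing argument bounds its size.

**Lemma 6.** *For $0<r<\tau$, every $S\subseteq\mathcal M$ has an $r$-net with at most $2C_{\mathcal M}r^{-d}$ points.*

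*Proof.* The mean of $\|y\|^2$ over the centered cube of side $\sqrt6$ in $\mathbb R^d$ is $d/2$. Hence at least half of this cube lies in the ball of radius $\sqrt d$, and $C_dd^{d/2}\ge\frac12 6^{d/2}$. By (6), a ball of radius $r/2$ centered on $\mathcal M$ therefore meets $\mathcal M$ in volume at least $(15/64)^{d/2}C_dr^d\ge\frac12d^{-d/2}r^d$.

Points at mutual distances greater than $r$ give disjoint balls, so there are at most $2C_{\mathcal M}r^{-d}$ of them. A maximal such subset of $S$ is an $r$-net. ∎

The only network we need computes a maximum. It combines running maxima [17] with the usual binary tree [16].

**Lemma 7.** *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^m$ with all coefficients in $[0,2]$, and let $1\le k\le N$. On $[0,1]^m$, the function $\max_ih_i$ is computed exactly by a ReLU network with $B\le2$, $W\lesssim m+k$, $L\lesssim N/k+\log k$ and $P\lesssim mN$.*

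*Proof.* Round $k$ down to a power of two, and repeat some $h_i$ so that $k$ divides $N$. For $r\ge0$ we have

$$
r\vee h=(r)_++(h-r)_+ .
$$

We keep $k$ running maxima, initially zero, each stored as the sum of two neurons. Each of the first $N/k$ layers copies the input and uses the identity to update every running maximum with one new $h_i$. Another $\log_2k$ layers merge the results in pairs by the same identity. Each copy and each update costs $O(m)$ parameters, and each merge costs $O(1)$. ∎

## 4 Proof of Theorems 3 and 4

### 4.1 Proof sketch and comparison with the original argument

The difficulty is to locate $\pi_{\mathcal M}(x)$ to accuracy $\varepsilon$ when $x$ is much farther than $\varepsilon$ from $\mathcal M$. In [1], each net point decides on its own whether it is close to $\pi_{\mathcal M}(x)$. This calls for bumps that are long in normal directions and thin in tangential ones, and then for a normalization.

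We instead compare the net points with one another. By (2), the function $z\mapsto\|x-z\|^2$ on $\mathcal M$ is a constant plus a term comparable to $\|z-\pi_{\mathcal M}(x)\|^2$. Comparisons do not see the constant, so any net point that is almost nearest to $x$ is close to $\pi_{\mathcal M}(x)$. Formula (1) always returns a number between the labels of two such points.

### 4.2 Proof details

The following proposition is the core of the proof.

**Proposition 8.** *Let $z_1,\dots,z_N$ be a $\delta$-net of $\pi_{\mathcal M}(\mathcal A)$, let $y_1,\dots,y_N\in[0,1]$, and define $\Phi$ by (1) with $\lambda\ge\delta^{-2}$. For every $x\in\mathcal A$, with $v=\pi_{\mathcal M}(x)$, there are indices $i,j$ such that*

$$
y_i\le\Phi(x)\le y_j\qquad\text{and}\qquad\|z_i-v\|\vee\|z_j-v\|\le\frac{\sqrt3\,\delta}{\sqrt{1-q}} .
$$

*Proof.* Let $j$ attain the first maximum in (1) and $i$ the second, so that $z_i$ is a net point nearest to $x$. Since $i$ is a candidate in the first maximum,

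$$
y_i\ \le\ \Phi(x)\ =\ y_j-\lambda\big(\|x-z_j\|^2-\|x-z_i\|^2\big)\ \le\ y_j .
$$

The same line gives $\|x-z_j\|^2-\|x-z_i\|^2\le(y_j-y_i)/\lambda\le\delta^2$.

Choose a net point $z$ with $\|z-v\|\le\delta$. As $\|x-z_i\|\le\|x-z\|$, both $w=z_i$ and $w=z_j$ satisfy $\|x-w\|^2\le\|x-z\|^2+\delta^2$. Subtracting $\|x-v\|^2$ and applying (2) on both sides gives

$$
(1-q)\|w-v\|^2\le(1+q)\delta^2+\delta^2\le3\delta^2. \qquad\blacksquare
$$

**Proof of Theorem 4.**

*1. Samples.* By Lemma 6, the set $\pi_{\mathcal M}(\mathcal A)$ has an $\varepsilon$-net $\mathcal Z$ with $1\le|\mathcal Z|\le K$, and a $\delta$-net $z_1,\dots,z_N$ with $N\le\kappa K$. If $\delta=\varepsilon$, one net serves for both. For each $p\in\mathcal Z$ we learn $g(p)$ by querying $f$ at a point of $\mathcal A$ that projects to $p$.

Choose $p_i\in\mathcal Z$ with $\|p_i-z_i\|\le\varepsilon$ and set $y_i=g(p_i)$. Define $\Phi$ by (1) with $\lambda=2^s$, where $s=\lceil2\log_2(1/\delta)\rceil\geq1$.

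*2. Error.* Let $x\in\mathcal A$, and take $v,i,j$ from Proposition 8. The choice of $\delta$ gives $\|z_i-v\|\le\sqrt3\,\tau<2\tau$, so (5) applies and

$$
d_{\mathcal M}(p_i,v)\le2\|p_i-z_i\|+2\|z_i-v\|\le2\varepsilon+\frac{2\sqrt3\,\varepsilon}{\sqrt{1-q}}\le\frac{6\,\varepsilon}{\sqrt{1-q}} .
$$

The same holds for $j$. Thus $y_i$ and $y_j$ are both within $L(6\varepsilon/\sqrt{1-q})^\alpha$ of $g(v)=f(x)$. Since $\Phi(x)$ lies between them, (4) follows.

*3. Network.* Put

$$
a_i(x)=D+\|x\|^2-\|x-z_i\|^2=\sum_{l=1}^D\big(2z_{il}\cdot x_l+(1-z_{il}^2)\cdot1\big).
$$

Adding $\lambda(D+\|x\|^2)$ inside both maxima in (1) shows that

$$
\Phi(x)=2^s\Big(\max_i\big(a_i(x)+2^{-s}y_i\big)-\max_ia_i(x)\Big).
$$

The first layer maps $x\in[0,1]^D$ to $(x,1,\dots,1)\in[0,1]^{2D}$. Both $a_i$ and $a_i+2^{-s}y_i$ are affine in this vector, with coefficients in $[0,2]$. We compute the two maxima side by side using Lemma 7 with $k=N\wedge K$, so that $N/k\le\kappa$. Their difference is nonnegative, and $s$ layers $t\mapsto(2t)_+$ multiply it by $2^s$. Since $N\le\kappa K$ and $s\lesssim1+\log(\kappa/\varepsilon)$, we obtain (3). ∎

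It remains to compare these bounds with the ones stated in [1].

**Proof of Theorem 3.** We record three inequalities.

- $K\ge2$, by Lemma 6 with $S=\mathcal M$ and $r=2\varepsilon$.
- $C_q\ge2\kappa$, because $\kappa\le(1-q)^{-d/2}$ and the ball of radius $\sqrt d$ contains $[-1,1]^d$.
- $\tau\le\sqrt D$. Indeed, if $v,z\in\mathcal M$ are at maximal Euclidean distance, then $z-v\in N_v\mathcal M$ and $\pi_{\mathcal M}(z)\ne v$. Part 1) of Lemma 2 forces $\tau\le\|z-v\|\le\sqrt D$.

They imply $\ell\ge\log(K/\varepsilon)\ge\log2$ and $\kappa\lesssim C_q^4\log^2(C_q/\varepsilon^\alpha)$. Theorem 4 therefore gives the asserted bounds on $n$, $B$, $W$, $L(\Phi)$ and the error, together with

$$
P(\Phi)\lesssim(1+\kappa C_{\mathcal M})\,D\varepsilon^{-d}\ell .
$$

This settles the case $\kappa=1$.

Suppose now that $\kappa>1$, that is, $\varepsilon>\tau\sqrt{1-q}$, and let $R$ be the geodesic diameter of $\mathcal M$. If $R\le\varepsilon(1-q)^{-2}$, we use instead the constant network $2(f(x_0)/2)_+$ for some $x_0\in\mathcal A$. Its error is at most $LR^\alpha$, and it meets all the bounds. Otherwise $\tau(1-q)^{-3/2}<R$, so $\kappa\le(R/\tau)^{d/3}$. By Lemma 6 and (5), the connected set $\mathcal M$ is covered by $m\le2C_{\mathcal M}(\tau/2)^{-d}$ closed geodesic balls of radius $\tau$. Hence $R\le2m\tau$ and $\kappa\lesssim_{\mathcal M}1$, which gives the bound on $P(\Phi)$.

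For a prescribed budget $n$, take $\varepsilon=(2C_{\mathcal M}/n)^{1/d}$, so that $K=n$. Finally, $B(\Phi)=2$ allows us to take $\tilde\Phi=\Phi$. ∎

## 5 Conclusion and future directions

The theorem of Cloninger and Klock reduces to two facts: an almost nearest net point is close to the projection, and squared distances can be compared by affine functions. The resulting network is an exact implementation of formula (1). Unlike the network of [1], it is not linear in the sampled values, which enter through biases instead of the output weights.

Proposition 8 uses the manifold only through (2), so it applies to any set and domain on which that inequality holds. It would be interesting to find an equally direct construction for smoothness $\alpha>1$, where locating the projection up to the spacing of the net is no longer enough.

## 6 Appendix: proof of Lemma 2

The use of invariance of domain to study the projection is a known device; see [12, 13]. We need it in the following form [18, Theorem 2B.3, applied in charts]: a continuous injection from an open subset of $\mathbb R^D$ into a $D$-dimensional manifold without boundary has open image.

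**Part 1.** The open ball $U$ of radius $\tau(v)$ around $v$ misses the medial axis. Thus $\pi_{\mathcal M}$ is single-valued on $U$, and it is continuous there because $\mathcal M$ is compact. The map

$$
F(y)=\big(\pi_{\mathcal M}(y),\,y-\pi_{\mathcal M}(y)\big)
$$

is a continuous injection of $U$ into the normal bundle of $\mathcal M$, which has dimension $D$. So $F(U)$ is open. The set

$$
\{t\in[0,1]:\pi_{\mathcal M}(v+tu)=v\}=\{t\in[0,1]:(v,tu)\in F(U)\}
$$

contains $0$, is closed by its first description, and is open in $[0,1]$ by its second. It therefore contains $1$.

**Part 2.** The case $q=0$ is trivial. Otherwise write $x=v+u$ with $u\in N_v\mathcal M$ and $\|u\|<q\tau(v)$. By Part 1, $v$ is the nearest point to $x$ and also to $v\pm u/q$. Expanding $\|z-v\mp u/q\|^2\ge\|u/q\|^2$ gives

$$
2|\langle u,z-v\rangle|\le q\|z-v\|^2 .
$$

Since $\|x-z\|^2-\|x-v\|^2=\|z-v\|^2-2\langle u,z-v\rangle$, this is (2). ∎

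## References

[1] A. Cloninger and T. Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* 141 (2021), 404–419. Numbering follows arXiv:2008.02545.

[2] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017), 103–114.

[3] U. Shaham, A. Cloninger and R. R. Coifman. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* 44 (2018), 537–557.

[4] M. Chen, H. Jiang, W. Liao and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. arXiv:1908.01842.

[5] Z. Shen, A. Havrilla, R. Lai, A. Cloninger and W. Liao. Transformers for learning on noisy and task-level manifolds: approximation and generalization insights. arXiv:2505.03205.

[6] Z. Shi and W. Liao. Learning theory of transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811.

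[7] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16 (1987), 78–96.

[8] A. Siahkamari, A. Gangrade, B. Kulis and V. Saligrama. Piecewise linear regression via a difference of convex functions. *ICML*, 2020.

[9] G. Balázs. Near-optimal delta-convex estimation of Lipschitz functions. *J. Mach. Learn. Res.* 27(134) (2026), 1–41.

[10] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986), 257–266.

[11] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[12] E. Dudek and K. Holly. Nonlinear orthogonal projection. *Ann. Polon. Math.* 59 (1994), 1–31.

[13] G. Leobacher and A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. *Ann. Global Anal. Geom.* 60 (2021), 559–587.

[14] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019), 29–58.

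[15] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008), 419–441.

[16] R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[17] B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics* 7 (2019), 992.

[18] A. Hatcher. *Algebraic Topology.* Cambridge University Press, 2002.
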